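# Correctly Rounded Floating-Point Summation with Only Additions and Subtractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms for the correctly rounded sum of three or more floating-point numbers need more than addition and subtraction rounded to nearest, typically a test, a second rounding mode, or access to bits. Kornerup, Lefèvre, Louvet, and Muller proved that this is unavoidable when the exponent range is unbounded. For actual formats they obtained a lower bound on depth and left existence open. In this work, we show that such algorithms exist. For every $n$, we construct a fixed sequence of additions and subtractions, without constants, that returns the correctly rounded sum of $n$ numbers whenever the inputs and their exact partial sums stay three ulps below the largest float in magnitude. We prove that a restriction on partial sums is necessary, and that for fixed $n$ our operation count is asymptotically optimal, including the order of its second term. For three float64 numbers, the optimum lies between 1997 and 2280 operations. We also characterize all functions that such algorithms compute away from overflow.

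## I. Introduction

A single floating-point addition returns the float nearest to the exact sum. This guarantee is lost with three summands, since the result then depends on the reduction order. Correctly rounded summation restores it and makes the result reproducible.

Much can be done with additions alone. The 2Sum algorithm recovers the error of an addition in six operations [1], [2]. Fixed networks of such steps represent sums exactly [3] and underlie branch-free extended-precision arithmetic [4]. The final rounding, however, has always required something else. Boldo and Melquiond [5] use rounding to odd, and Rump, Ogita, and Oishi [6] use data-dependent loops. Graillat and Muller [7] use a test for three summands. The recent algorithm of Graillat, Muller, and Ogita [8] rounds the sum of two double-word numbers with 25 operations and 4 tests. Kouya [9] exhibits the failure of correct rounding for a fixed number of 2Sum sweeps.

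Kornerup, Lefèvre, Louvet, and Muller [10] formalized the problem. They call a branch-free sequence of additions and subtractions rounded to nearest an *RN-addition algorithm*. They proved that, with an unbounded exponent range, no such algorithm correctly rounds the sum of $n\ge3$ numbers. For a bounded range, they showed that such an algorithm, if one exists, must be deep: its depth is at least 1939 in float64. To our knowledge, its existence has remained open.

The difficulty is that a tiny summand can decide a tie between two large floats. Its sign must then be carried across the entire exponent range. Repeated doubling does this, but overflows on other inputs where that summand is not tiny. The algorithm has to stop doubling at the right moment, and it has neither a comparison nor a constant to tell it when.

Our starting point comes from the theory of floating-point neural networks. Park, Hwang, Lee, and Park [11], extending [12], show through their *transferability* lemmas that rounded additions can both amplify and saturate. Adding a suitable sequence of constants sends two adjacent floats to two prescribed values, and collapses the inputs on either side onto those values. Related results show that programs with additions, multiplications, and constants are universal [13]. These constructions need constants at many scales, so they do not apply in the model of [10]. We obtain amplification with saturation from a single reference value computed from the input.

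### A. Contribution

We first settle the existence question affirmatively, for every number of summands and every binary precision of at least four bits (Theorem 4). Subnormal inputs are allowed, and no operation overflows. For a fixed format, the number of operations is linear in $n$. The construction is not intended to compete in speed with algorithms that use tests.

Second, we determine the cost. The amplification requires a number $W$ of doublings, close to the width of the exponent range. We prove that avoiding overflow costs $\Omega(W/p)$ further operations, where $p$ is the precision (Theorem 3). Our construction matches this order (Corollary 5).

Third, we describe the expressive power of the model. Away from overflow, a function is computable exactly when it commutes with scaling by signed powers of two and creates no bit below the lowest bit of its input (Theorem 6). With one constant, every function on such a domain is computable (Corollary 7).

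## II. Preliminaries

### A. Notations

A *power of two* is a number $2^j$ with $j\in\mathbb Z$, and a *signed power of two* is $\pm2^j$. For a nonzero dyadic rational $x$, let $\operatorname{lsb}(x)$ be the largest power of two of which $x$ is an integer multiple. We set $\operatorname{lsb}(0)=\infty$. For a vector, $\operatorname{lsb}(x)=\min_i\operatorname{lsb}(x_i)$. A *$p$-bit number* is a number $m2^j$ with $m,j\in\mathbb Z$ and $|m|<2^p$.

### B. Floating-Point Arithmetic

We fix a binary format with subnormal numbers, extreme exponents $e_{\min},e_{\max}$, and precision $p$. The precision includes the leading bit, so $p=53$ for float64. Define
$$\omega=2^{e_{\min}-p+1},\qquad U=2^{e_{\max}-p+1},\qquad \Omega=(2^p-1)U,\qquad W=e_{\max}-e_{\min}-p .$$
The set $\mathbb F$ of *floats* consists of the $p$-bit multiples of $\omega$ in $[-\Omega,\Omega]$. Thus $U$ is the largest gap between consecutive floats. We identify $+0$ with $-0$, and we assume throughout that $p\ge4$ and $W\ge2$.

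We write $\operatorname{RN}$ for rounding to nearest with ties to even, and put $a\oplus b=\operatorname{RN}(a+b)$ and $a\ominus b=\operatorname{RN}(a-b)$. An operation *overflows* if its exact result has magnitude at least $\Omega+U/2$.

### C. RN-Addition Algorithms

**Definition 1** (RN-addition algorithm [10]). An RN-addition algorithm of *size* $T$ on inputs $x_1,\dots,x_n$ is a fixed sequence of values $v_1,\dots,v_T$. Each has the form $a\oplus b$ or $a\ominus b$, where $a$ and $b$ are inputs or earlier values. The algorithm *computes* $f$ on $\mathcal X\subset\mathbb F^n$ if, for every $x\in\mathcal X$, no operation overflows and $v_T=f(x)$.

Excluding overflow loses nothing. Infinities and NaNs never become finite under $\oplus$ and $\ominus$, so an overflowing operation cannot contribute to a finite output. The depth of an algorithm is at most its size. On the zero input, every value is zero.

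## III. Main Results

We first give necessary conditions for correctly rounded summation (Section III-A), then our construction (Section III-B), and finally the characterization of all computable functions (Section III-C). We write $\operatorname{Sum}_n(x)=\operatorname{RN}(x_1+\dots+x_n)$.

### A. Necessary Conditions on Domains and Sizes

It is not enough to assume that the inputs and the final sum are in range. The following lemma is proved in Section VII-A.

**Lemma 2.** *Let $n\ge3$ and $B=2^{e_{\max}}$. No RN-addition algorithm computes $\operatorname{Sum}_n$ on $\{x\in\{0,\pm B\}^n:|x_1+\dots+x_n|\le B\}$.*

We therefore also bound the exact partial sums. Let $\Lambda=\Omega-3U$ and
$$\mathcal D_n=\{x\in\mathbb F^n:\ |x_k|\le\Lambda\ \text{ and }\ |x_1+\dots+x_k|\le\Lambda\ \text{ for all }k\}.$$
In particular, $\mathcal D_n$ contains every $x$ with $\sum_k|x_k|\le\Omega-3U$. The proof of the next theorem is in Section VII-B.

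**Theorem 3.** *Let $n\ge3$. If an RN-addition algorithm of size $T$ computes $\operatorname{Sum}_n$ on $\mathcal D_n$, then*
$$T>W-1+\log_2(5/4)\left\lfloor\frac{W-1}{2p+4}\right\rfloor .$$

The term $W-1$ comes from the argument of [10], applied to subnormal inputs. The last term is new. It arises because a long uninterrupted run of doublings overflows on some input.

### B. Correctly Rounded Summation

Our main result shows that the restriction to $\mathcal D_n$ suffices. We prove it in Section VIII-A.

**Theorem 4.** *For every $n\ge3$, there is an RN-addition algorithm that computes $\operatorname{Sum}_n$ on $\mathcal D_n$ and has size at most*
$$W+3\left\lceil\frac{W}{p-1}\right\rceil+2p+(3n^2+21n-25).$$
*The term in parentheses can also be replaced by $O(n\lceil W/p\rceil)$, with an absolute implied constant.*

Theorems 3 and 4 immediately give the following.

**Corollary 5.** *Fix $n\ge3$ and let $W\to\infty$ with $p^2\le W$. The minimum size of an RN-addition algorithm computing $\operatorname{Sum}_n$ on $\mathcal D_n$ is $W+\Theta(W/p)$.*

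| Format | $p$ | $W$ | Lower bound | Upper bound |
|---|---|---|---|---|
| float16 | 11 | 18 | 18 | 111 |
| bfloat16 | 8 | 245 | 248 | 431 |
| float32 | 24 | 229 | 230 | 372 |
| float64 | 53 | 1992 | 1997 | 2280 |
| float128 | 113 | 32652 | 32697 | 33819 |

*Table I. Bounds on the number of operations for three summands.*

### C. Necessary and Sufficient Condition on Computable Functions

The mechanism behind Theorem 4 is not specific to sums. Consider the following condition on a function $f:\mathcal X\to\mathbb F$.

**Condition 1.**

1. $\operatorname{lsb}(f(x))\ge\operatorname{lsb}(x)$ for all $x\in\mathcal X$.
2. $f(\lambda x)=\lambda f(x)$ whenever $\lambda$ is a signed power of two and $x,\lambda x\in\mathcal X$.

The next theorem and its corollary are proved in Sections VIII-B and VIII-C.

**Theorem 6.** *Let $\mathcal X\subset\mathbb F^n\cap[-2^{-9}U,2^{-9}U]^n$. A function $f:\mathcal X\to\mathbb F$ is computed by an RN-addition algorithm if and only if it satisfies Condition 1.*

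In float64, this covers inputs up to $2^{962}$. For example, the median of three floats and their sum rounded toward zero are computable, whereas the maximum and the absolute value are not. We claim no useful size bound for a general $f$.

The range in Theorem 6 is optimal up to an absolute constant. Indeed, on $\mathcal X=\{U,3U\}$ all values are multiples of $U$, so every operation that does not overflow is exact. This forces $f(3U)=3f(U)$, which Condition 1 does not imply.

**Corollary 7.** *Suppose that $e_{\max}-e_{\min}\ge9$, and let $\mathcal X$ be as in Theorem 6. If $\omega$ is supplied as an extra input, then every function $\mathcal X\to\mathbb F$ is computed by an RN-addition algorithm.*

## IV. Additional Notations and Definitions for Proofs

We rescale by a power of two so that $\omega=1$, and put $N=W+2p$. Floats are then the $p$-bit integers of magnitude less than $2^N$, and
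$$U=2^{N-p}=2^{W+p}.$$
Inside an algorithm, $2^kx$ denotes the result of $k$ doublings $x\mapsto x\oplus x$. These are exact unless they overflow.

We use three elementary facts, each in the absence of overflow.

- **(F1)** $\operatorname{RN}$ is monotone, and $\operatorname{RN}(\lambda t)=\lambda\operatorname{RN}(t)$ for integers $t$ and $\lambda=\pm2^j$ with $j\ge0$. Hence $a\oplus b$ and $a\ominus b$ have lsb at least $\min\{\operatorname{lsb}(a),\operatorname{lsb}(b)\}$.
- **(F2)** The gap between two consecutive floats is a power of two that divides both. The neighboring gaps are at least half as long.
- **(F3)** Let $a,b$ be floats. If $|a|\ge g$ for a power of two $g$ and $|b|\le2^{-p-1}g$, then $a\oplus b=a$. If $a$ is a signed power of two, this also holds whenever $-2^{-p-1}\le b/a\le2^{-p}$. The endpoint cases use ties to even.

**Definition 8** (Faithful rounding). A float $s$ is a *faithful rounding* of an integer $R\in[-\Omega,\Omega]$ if $s=R$, or if $R\notin\mathbb F$ and $s$ is one of the two floats adjacent to $R$.

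Every integer of magnitude at most $2^p$ is a float, and every larger $p$-bit number is an integer. This gives a fourth fact.

- **(F4)** If $s$ is a faithful rounding of $R$, then $s$ has the sign of $R$, and no $p$-bit number lies strictly between them. If $|R|<2^a$, then $|R-s|<2^{a-p}$.

The next definition is Shewchuk's nonadjacent expansion [3], with an extra bound that we use to exclude overflow.

**Definition 9** (Expansion). A tuple of floats $(h_1,\dots,h_m)$ is an *expansion* of $S=\sum_ih_i$ if $2|h_i|<\operatorname{lsb}(h_j)$ for all $i<j$, and $|h_i|\le U/2$ for all $i<m$.

Zero entries are allowed. The binary digits of the numbers $|h_i|$ occupy disjoint positions, so
$$\sum_{i<m}|h_i|<U,\qquad 2\sum_{i<j}|h_i|<\operatorname{lsb}(h_j)\quad\text{for all }j. \tag{1}$$

## V. Technical Lemmas on Expansions

The procedures in this section are standard. Lemma 11 is Shewchuk's Grow-Expansion, and Lemma 12 is a top-down pass like the one in his Compress [3]. We give proofs because we need control of overflow and of zero entries.

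**Lemma 10.** *Let $a,b$ be floats with $|a|,|b|,|a+b|\le\Omega-U$. Define $\operatorname{2Sum}(a,b)=(s,r)$ by*
$$s=a\oplus b,\qquad a'=s\ominus b,\qquad b'=s\ominus a',\qquad r=(a\ominus a')\oplus(b\ominus b').$$
*These six operations do not overflow, and*
$$s+r=a+b,\qquad |r|\le\min\{|b|,U/2\},\qquad 2|r|<\operatorname{lsb}(s).$$

*Proof.* Every rounding error is at most $U/2$. Hence $|s-b|\le|a|+U/2<\Omega$ and $|s-a'|\le|b|+U/2<\Omega$. It follows that $|a-a'|,|b-b'|\le U$, so nothing overflows. In the absence of overflow, $s+r=a+b$ is the Møller–Knuth theorem [1], [2].

Since $a$ is a float and $s$ is a float nearest to $a+b$, we have $|r|\le|b|$. If $r\ne0$, let $G$ be the length of the gap containing $a+b$. Then $G$ divides $s$ and $2|r|\le G$. Equality means a tie, in which case $2G$ divides $s$. ∎

**Lemma 11.** *Let $h$ be an expansion of $S$ of length $m$, and let $x$ be a float, with $|S|,|x|,|S+x|\le\Lambda$. A fixed sequence of $6m$ operations produces, without overflow, an expansion $\operatorname{Insert}(h,x)$ of $S+x$ of length $m+1$.*

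*Proof.* Set $Q_0=x$ and $(Q_i,r_i)=\operatorname{2Sum}(Q_{i-1},h_i)$ for $i=1,\dots,m$. Let $X_i=x+h_1+\dots+h_i$. By (1) and the hypotheses, $|X_i|,|h_i|\le\Lambda+U$ for all $i$.

We show by induction that $(r_1,\dots,r_i,Q_i)$ is an expansion of $X_i$. This is clear for $i=0$. If it holds for $i-1$, then $|Q_{i-1}-X_{i-1}|<U$ by (1). Thus $|Q_{i-1}|$ and $|Q_{i-1}+h_i|$ are at most $\Lambda+2U=\Omega-U$, and Lemma 10 applies to the $i$-th call.

It remains to compare $r_l$ with $r_i$ and $Q_i$ for $l<i$. Both $r_i$ and $Q_i$ are computed from $Q_l,h_{l+1},\dots,h_i$. Each of these has lsb greater than $2|r_l|$, because $2|r_l|<\operatorname{lsb}(Q_l)$ and $|r_l|\le|h_l|$. By (F1), so do $r_i$ and $Q_i$. ∎

**Lemma 12.** *Let $h$ be an expansion of $S$ of length $m\ge2$, with $|S|\le\Lambda$. A fixed sequence of $6(m-1)$ operations produces, without overflow, a pair $\operatorname{Extract}(h)=(s,r)$, where $s$ is a faithful rounding of $S$ and $r$ is an expansion of $S-s$ of length $m-1$.*

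*Proof.* Set $Q_m=h_m$ and $(Q_i,r_i)=\operatorname{2Sum}(Q_{i+1},h_i)$ for $i=m-1,\dots,1$. Return $s=Q_1$ and $r=(r_1,\dots,r_{m-1})$.

By (1), each sum $h_i+\dots+h_m$ has magnitude at most $\Lambda+U$. The argument below shows that each $Q_i$ is such a sum or the rounding of one, so Lemma 10 applies to every call.

If all errors vanish, then $s=S$ and we are done. Otherwise, let $j$ be the index of the first call with $r_j\ne0$. Then $h_j\ne0$, and $H=h_j+\dots+h_m$ lies strictly between consecutive floats $\alpha<\beta$. Let $g=\operatorname{lsb}(h_j)$, which divides $H$. By (F2), $\beta-\alpha\ge2g$, and therefore $\alpha+g\le H\le\beta-g$. By (1), $|S-H|<g/2$. Hence $\alpha<S<\beta$, and $Q_j=\operatorname{RN}(H)$ is a faithful rounding of $S$.

Both gaps adjacent to $Q_j$ have length at least $g$, while $|h_i|<g/2$ for $i<j$. The remaining calls therefore give $Q_i=Q_j$ and $r_i=h_i$. Thus
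$$r=(h_1,\dots,h_{j-1},H-Q_j,0,\dots,0).$$
This is an expansion, since $g$ divides $H-Q_j$ and $|H-Q_j|\le U/2$. ∎

**Lemma 13.** *Let $n\ge3$ and $K=\lceil N/p\rceil$. On $\mathcal D_n$, an expansion of $x_1+\dots+x_n$ of length $n$ can be computed in $3n(n-1)$ operations. One of length between $3$ and $2K$ can be computed in $O(nK)$ operations.*

*Proof.* For the first claim, start from $(x_1)$ and insert $x_2,\dots,x_n$.

For the second, do the same, but shorten the expansion whenever its length reaches $2K$. Let $R_0$ be its value. Apply Lemma 12 $K$ times, obtaining floats $s_j$ and remainders $R_j=R_{j-1}-s_j$. By (F4), $|R_j|<2^{N-jp}$, so $R_K=0$. Now start from $(s_K)$ and insert $s_{K-1},\dots,s_1$. The successive values are $R_{K-1},\dots,R_0$, and all $|s_j|,|R_j|\le\Lambda$, so Lemma 11 applies.

The result is an expansion of $R_0$ of length $K\ge3$. This step costs $O(K^2)$ operations and occurs at most once per $K$ inputs, at positions independent of the data. ∎

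## VI. Technical Lemmas on Amplification without Constants

We first extract a reference power of two from a float. The formula is a variant of the NextPowerTwo routine of [6].

**Lemma 14.** *For a float $x$ with $|x|\le U$, let $q=2^{p-1}x$ and $P(x)=q\ominus(q\ominus x)$. These $p+1$ operations do not overflow. If $x\ne0$, then $P(x)$ is a signed power of two and*
$$3/4\le x/P(x)\le3/2 .$$
*In particular, if $|x|\le g$ (or $|x|\ge g$) for a power of two $g$, then the same holds for $|P(x)|$.*

*Proof.* We have $|q|\le2^{N-1}$, so nothing overflows. By symmetry, let $g\le x<2g$ with $g$ a power of two. Then $q=mg$ for an integer $m\in[2^{p-1},2^p)$.

If $m=2^{p-1}$, then $x=g$ and both subtractions are exact.

If $m=2^{p-1}+1$, then $x=(1+2^{1-p})g$ and $q-x=2^{p-1}g-2^{1-p}g$. This rounds to $2^{p-1}g$ by (F3), so $P(x)=g$.

Otherwise, $q-x$ lies between the consecutive floats $(m-2)g$ and $(m-1)g$. Then $P(x)$ is an element of $\{g,2g\}$ nearest to $x$. ∎

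The next lemma is our constant-free counterpart of transferability [11]. A small number is repeatedly offered to a reference $M$. While $M$ absorbs it, it is recovered by Dekker's Fast2Sum [14] and enlarged. The first time it changes $M$, the addition is exact, so nothing is left to enlarge. For $k\ge0$, define
$$J_k=[-2^{k-p-1},\,2^{k-p}].$$

**Lemma 15.** *Let $1\le k\le p-1$ and $L\ge1$. There is an RN-addition algorithm $A_{k,L}$ of size $L+3\lceil L/k\rceil+1$ with the following property. Let $M\in\mathbb F$ be a signed power of two, and let $d\in\mathbb F$ be zero or a signed power of two with $d/M\in J_k$. Then no operation overflows, and $A_{k,L}(M,d)=M+\delta$, where*

1. *$\delta/M\in J_k$, and either $\delta=0$ or $\delta=2^jd$ for some integer $j\ge0$;*
2. *$\delta\ne0$ if $2^L|d|\ge2^{1-p}|M|$.*

*Proof.* Write $L=k_1+\dots+k_c$ with $c=\lceil L/k\rceil$ and $1\le k_i\le k$. Start from $(y,z)=(M,d)$. In round $i$, replace $(y,z)$ by $(y',z')$, where
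$$y'=y\oplus z,\qquad z'=2^{k_i}\bigl(z\ominus(y'\ominus y)\bigr).$$
After round $c$, return $y\oplus z$. The size is as stated.

Every round fixes a state of the form $(y,0)$, which settles the case $d=0$. Suppose that the state is $(M,z)$, where $z=2^jd\ne0$ and $z/M\in J_k$.

**Case 1: $z/M\in J_0$.** By (F3), $M\oplus z=M$. The next state is $(M,2^{k_i}z)$, and $2^{k_i}z/M\in J_k$.

**Case 2: $z/M\notin J_0$.** Since $J_k\subset[-1/4,1/2]$, we have
$$z/M\in\{2^{1-p},\dots,2^{-1}\}\cup\{-2^{-p},\dots,-2^{-2}\}.$$
Thus $M+z$ is a $p$-bit integer of magnitude at most $\frac32\cdot2^{N-1}$, hence a float. All operations are exact, and the next state is $(M+z,0)$. The output is $M+z$.

The same two cases describe the final addition, which proves the first claim. The output equals $M$ only if Case 1 occurs every time. Then $2^Ld/M\in J_0$, so $2^L|d|\le2^{-p}|M|$. This proves the second claim. ∎

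The remaining two lemmas are needed only for Theorem 6.

**Lemma 16.** *On floats $t,y$ with $|t|,|y|\le2^{-8}U$, an RN-addition algorithm computes*
$$Z(t,y)=\begin{cases}y&\text{if }t=0,\\0&\text{if }t\ne0.\end{cases}$$

*Proof.* Compute
$$a=P(t),\qquad b=P(y),\qquad M=2^{p+2}P\bigl(a\oplus((b\oplus b)\oplus b)\bigr),$$
$$\delta=A_{1,N}(M,a)\ominus M,\qquad C=2^{p+2}\delta,$$
and return $(C\oplus y)\ominus C$.

If $t=y=0$, all values are zero. Otherwise $\mu=\max\{|a|,|b|\}$ is a power of two with $\mu\le2^{-8}U$. The value $3b$ is computed exactly. Considering the cases $|a|\le|b|$, $|a|=2|b|$, and $|a|\ge4|b|$ gives $\mu/4\le|a+3b|\le4\mu$. By (F4) and Lemma 14,
$$2^p\mu\le|M|\le2^{p+4}\mu\le2^{N-4}.$$
Thus $a/M\in J_1$, and Lemma 15 applies.

If $t=0$, then $C=0$ and the output is $y$. If $t\ne0$, then $\delta$ is a signed power of two with $|\delta|\le2^{1-p}|M|$. Since $M+\delta$ is a float different from $M$, also $|\delta|\ge2^{-p}|M|$. Hence
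$$2^{p+2}\mu\le|C|\le2^{p+7}\mu\le2^{N-1}.$$
Now $|y|\le2\mu\le2^{-p-1}|C|$, so $C\oplus y=C$ by (F3), and the output is zero. ∎

A *test tree* is a finite binary tree with an RN-addition algorithm in $x_1,\dots,x_n$ at every node. At an internal node, the input moves to the first child if the algorithm, called a *test*, returns zero, and to the second child otherwise. The algorithm at the leaf gives the output. The tree is *safe* on $\mathcal X$ if, for each $x\in\mathcal X$, no algorithm on its path overflows and every test on that path returns a value of magnitude at most $2^{-8}U$.

We remove the tests by using $Z$ as a switch, much as the discriminator is used in universal algebra [15]. To prevent overflow, we switch the inputs of a branch and not its output.

**Lemma 17.** *Let $\mathcal X\subset\mathbb F^n\cap[-2^{-8}U,2^{-8}U]^n$. The output of a test tree that is safe on $\mathcal X$ is computed on $\mathcal X$ by an RN-addition algorithm.*

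*Proof.* We use induction on the height, the case of a leaf being trivial. Let $t$ be the root test. Let $f_1,f_2$ be algorithms for the two subtrees, each valid on the inputs that reach it. Put $x_i'=Z(t(x),x_i)$ and $x_i''=x_i\ominus x_i'$, and return $f_1(x')\oplus f_2(x'')$.

We have $(x',x'')=(x,0)$ if $t(x)=0$, and $(x',x'')=(0,x)$ otherwise. The algorithm for the branch not taken receives the zero input, so it returns zero without overflow. ∎

## VII. Proofs of Theorems and Lemmas on Necessary Conditions

### A. Proof of Lemma 2

Let $\mathcal X$ be the stated set, and consider an algorithm that never overflows on it. We claim that each of its values, as a function on $\mathcal X$, is $0$ or $\pm x_i$ for some $i$.

The exact sum or difference of two such functions is either of the same form, or $\pm2x_i$, or $\pm x_i\pm x_j$ with $i\ne j$. In the last two cases it attains magnitude $2B$ on $\mathcal X$. Indeed, any values in $\{\pm B\}$ for two coordinates extend to a point of $\mathcal X$, by choosing a third coordinate to cancel one of them. This would be an overflow, so the claim follows by induction.

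Since $\operatorname{Sum}_n$ is not of this form, the algorithm does not compute it. ∎

### B. Proof of Theorem 3

We use the family of inputs from [10], and then count non-doubling steps as in the theory of addition chains [2, §4.6.3].

Let $g=U/2$ and $\tau=2^{-p-1}g=2^{W-2}\ge1$. For floats $\varepsilon$ with $|\varepsilon|\le\tau$, the input
$$(2^{N-1},\,g,\,\varepsilon,\,0,\dots,0)$$
lies in $\mathcal D_n$. Let $v_t(\varepsilon)$ be the $t$-th value on this input, and put $\lambda_t=v_t(1)-v_t(0)$. We give the inputs nonpositive indices and use the same notation for them. Let $\mu_t=\max_{i\le t}|\lambda_i|$, so that $\mu_0=1$.

**Step 1: small perturbations.** We claim that, for $t\ge1$ and $\varepsilon=\pm2^j$ with $j\ge0$ and $|\varepsilon|\mu_{t-1}\le\tau$,
$$v_t(\varepsilon)=v_t(0)+\lambda_t\varepsilon\qquad\text{and}\qquad v_t(0)\lambda_t=0. \tag{2}$$
The inputs satisfy (2). We use induction on $t$, noting that if $\varepsilon$ satisfies the hypothesis, then so does $1$. Let $v_i,v_l$ be the operands of $v_t$. By (F1), $v_i(0)$ and $v_l(0)$ are multiples of $g$.

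- If both are nonzero, the operands take the same values at $0$, $1$, and $\varepsilon$. So does $v_t$.
- If exactly one is nonzero, that operand is unchanged, and the other has magnitude at most $\tau$. By (F3), $v_t$ is again unchanged.
- If both are zero, then $v_t(0)=0$, $\lambda_t=\operatorname{RN}(\lambda_i\pm\lambda_l)$, and $v_t(\varepsilon)=\lambda_t\varepsilon$ by (F1).

This proves (2).

Correctness requires $v_T(0)=2^{N-1}$ and $v_T(1)=2^{N-1}+U$, which violates (2). Hence $\mu_{T-1}>\tau$. Let $T'\le T-1$ be the least index with $\mu_{T'}>\tau$. For $1\le t\le T'$, the three cases show that $\lambda_t$ is $0$ or $\operatorname{RN}(\lambda_i\pm\lambda_l)$. Therefore
$$\mu_t\le2\mu_{t-1}. \tag{3}$$
If $2\le t\le T'$ and step $t$ is not the doubling $v_{t-1}\oplus v_{t-1}$, then either $\lambda_t=0$ or one operand has index at most $t-2$. In this case
$$\mu_t\le3(1+2^{-p})\mu_{t-2}\le\tfrac{16}{5}\mu_{t-2}. \tag{4}$$

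**Step 2: long runs of doublings overflow.** Let $\ell=2p+4$. We claim that
$$\mu_{t+\ell}\le\tfrac45\,2^\ell\mu_t\qquad\text{whenever }0\le t\le T'-\ell. \tag{5}$$
Suppose not. By (3) and (4), each of the steps $t+2,\dots,t+\ell$ doubles its predecessor. By (3), also $\mu_{t+1}>\mu_t$, so $|\lambda_{t+1}|>\mu_t$.

Choose $\varepsilon=2^j$ with $j\ge0$ and $\tau/2<\varepsilon\mu_t\le\tau$. By (2), $|v_{t+1}(\varepsilon)|>\tau/2=2^{W-3}$. The next $2p+3$ doublings take this beyond $2^{W+2p}=2^N$. This is an overflow on an input in $\mathcal D_n$, which proves (5).

**Step 3: counting.** By (3) and (5),
$$2^{W-2}<\mu_{T'}\le2^{T'}(4/5)^{\lfloor T'/\ell\rfloor}.$$
This gives first $T'\ge W-1$, and then $T'>W-2+\log_2(5/4)\lfloor(W-1)/\ell\rfloor$. Since $T\ge T'+1$, the theorem follows. ∎

## VIII. Proofs of Theorems on Sufficient Conditions

### A. Proof of Theorem 4

Let $x\in\mathcal D_n$ and $S=x_1+\dots+x_n$. The algorithm has five steps.

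1. Compute an expansion $h$ of $S$ by Lemma 13.
2. Let $(s,r)=\operatorname{Extract}(h)$.
3. Let $e$ be the first output of $\operatorname{Extract}(r)$, and put $M=P(e)$.
4. Let $t$ be the first output of $\operatorname{Extract}(\operatorname{Insert}(r,-M))$, and put $d=P(t)$.
5. Return $s\oplus A_{p-1,W}(M,d)$.

The value $-M$ costs one extra operation, obtained by reversing the last subtraction in $P$.

Put $R=S-s$. If $R=0$, then $e=M=t=d=0$, and the output is $s=S$. Suppose that $R\ne0$. Negating the input negates every value, so we may assume $R>0$. Since $s$ is faithful, $S$ lies strictly between consecutive floats $s$ and $s+G$, where $G\le U$.

**Step 1: the hypotheses of Lemma 15 hold.** The float $e$ is a faithful rounding of $R\in(0,G)$, so $0<e\le G$. By Lemma 14, $M$ is a power of two with $M\le G$ and $\frac34M\le e\le\frac32M$. Since $|R|,|M|,|R-M|\le U\le\Lambda$, Lemmas 11 and 12 apply, and $t$ is a faithful rounding of $R-M$.

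As $p\ge4$, the numbers $\frac{11}{16}M$ and $\frac{13}{8}M$ are $p$-bit numbers. By (F4),
$$\tfrac{11}{16}M\le R\le\tfrac{13}{8}M. \tag{6}$$
Thus $R-M\in[-\frac5{16}M,\frac58M]$, and by (F4) the float $t$ lies in the same interval.

By Lemma 14, $d$ has the sign of $R-M$ and $|d|\le\frac43|t|$. Hence $-M/2<d<M$. Since $d$ is zero or a signed power of two, $d/M\in[-\frac14,\frac12]=J_{p-1}$. Lemma 15 now gives
$$v:=A_{p-1,W}(M,d)=M+\delta\in[\tfrac34M,\tfrac32M],$$
where $\delta$ is zero or has the sign of $R-M$.

**Step 2: $s+v$ and $s+R$ have the same rounding.** Both $M$ and $G$ are powers of two, so there are three cases.

**Case 1: $M\le G/4$.** By (6), both $R$ and $v$ lie in $(0,G/2)$. Both sums round to $s$.

**Case 2: $M=G$.** Here $R<M$, so $\delta\le0$. Both $R$ and $v$ lie in $(G/2,G]$, and both sums round to $s+G$.

**Case 3: $M=G/2$.** If $R=M$, then $d=\delta=0$ and $v=R$. Otherwise $|d|\ge1$, and
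$$2^W|d|\ge2^{-p}U\ge2^{1-p}M.$$
By Lemma 15, $\delta\ne0$. Thus $v$ and $R$ lie in $(0,G)$, strictly on the same side of $G/2$.

In all cases $s\oplus v=\operatorname{RN}(S)$, and no operation overflows.

**Step 3: size.** With the first construction of Lemma 13, the five steps cost, respectively,
$$3n(n-1),\qquad 6(n-1),\qquad 6(n-2)+p+2,\qquad 12(n-1)+p+1,\qquad W+3\left\lceil\tfrac{W}{p-1}\right\rceil+2$$
operations. Their sum is the stated bound. With the second construction, all calls to Insert and Extract together cost $O(nK)$, where $K=\lceil W/p\rceil+2$. ∎

### B. Proof of Theorem 6

Necessity follows from (F1) by induction along the algorithm.

For sufficiency, we follow the plan of [11]: first distinguish the inputs, then produce the required value for each. Here inputs need only be distinguished up to a signed power of two. We describe a procedure that branches on zero tests and terminates on every $x\in\mathcal X$. Since $\mathcal X$ is finite, the procedure unrolls to a test tree. By Lemma 17, it suffices to check that this tree is safe and returns $f$.

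First test each coordinate. If $x=0$, return $x_1\ominus x_1$, which equals $f(0)$ by Condition 1. Now assume $x\ne0$.

**Step 1: the lowest bit of each coordinate.** For each nonzero $x_i$, start from $y=x_i$, and replace $y$ by $y\ominus P(y)$ as long as the latter is nonzero.

If $|y|$ is a power of two, then $P(y)=y$ and the loop stops. Otherwise $|y|\ge3\operatorname{lsb}(y)$, so $|P(y)|\ge2\operatorname{lsb}(y)$. Then $y-P(y)$ has the same lsb as $y$ and magnitude at most $|y|/3$. In particular, it is a nonzero float. The loop therefore ends with $y=\pm\operatorname{lsb}(x_i)$, and all its tests have magnitude at most $|x_i|$.

**Step 2: the lowest bit of the input.** For two of the signed powers $a,b$ found in Step 1, test
$$t=(2^pa\oplus b)\ominus2^pa .$$
Nothing overflows, since $|2^pa|\le2^{N-9}$. The error of the addition is at most $|b|$, so $|t|\le2|b|\le2^{-8}U$.

If $|b|<|a|$, then $t=0$ by (F3). If $|b|>|a|$, then $t\ne0$ by monotonicity, because $2^pa\pm2a$ are floats. Keeping $b$ when $t=0$, and $a$ otherwise, thus keeps one of least magnitude. Repeating this yields a value $u=u(x)=\pm\operatorname{lsb}(x)$.

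**Step 3: the normalized input.** The vector $z=x/u$ belongs to $\mathbb F^n$. For a fixed float $k$ with $|ku|\le\Omega$, we can compute $ku$ from $u$ by doubling and adding along the binary digits of $|k|$. Zero is obtained as $u\ominus u$, and a negation by subtracting from zero. For $k\ne0$, every intermediate result is a $p$-bit integer of magnitude at most $|ku|$, so the computation is exact.

For each $i$, run through the nonnegative floats $k$ in increasing order, testing $x_i\ominus ku$ and $x_i\oplus ku$ until one vanishes. This happens at $k=|z_i|$, and the outcomes determine $z_i$. All these tests have magnitude at most $2|x_i|\le2^{-8}U$.

**Step 4: the output.** All inputs reaching a given leaf have the form $u(x)z$ with the same $z$. They are therefore multiples of each other by signed powers of two. By the second part of Condition 1, $\kappa=f(x)/u(x)$ is the same for all of them. By the first part, $\kappa$ is an integer, and hence a float. The leaf computes $\kappa u=f(x)$ as in Step 3. ∎

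### C. Proof of Corollary 7

The assumption gives $\omega\le2^{-9}U$, so Theorem 6 applies to $\{\omega\}\times\mathcal X$. Every point of this set has lsb equal to $\omega$, and no point is a multiple of a different one. Hence every function on it satisfies Condition 1. ∎

## References

[1] O. Møller. Quasi double-precision in floating point addition. *BIT*, 5:37–50, 1965.

[2] D. E. Knuth. *The Art of Computer Programming*, vol. 2, 3rd ed. Addison-Wesley, 1998.

[3] J. R. Shewchuk. Adaptive precision floating-point arithmetic and fast robust geometric predicates. *Discrete Comput. Geom.*, 18:305–363, 1997.

[4] D. K. Zhang and A. Aiken. Automatic verification of floating-point accumulation networks. arXiv:2505.18791, 2025.

[5] S. Boldo and G. Melquiond. Emulation of a FMA and correctly rounded sums: proved algorithms using rounding to odd. *IEEE Trans. Comput.*, 57(4), 2008.

[6] S. M. Rump, T. Ogita, and S. Oishi. Accurate floating-point summation, Parts I and II. *SIAM J. Sci. Comput.*, 31, 2008.

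[7] S. Graillat and J.-M. Muller. Emulation of the FMA and the correctly-rounded sum of three numbers in rounding-to-nearest floating-point arithmetic. *Numer. Math.*, 2025.

[8] S. Graillat, J.-M. Muller, and T. Ogita. Computing $ab+cd$ and other expressions with correct rounding in binary floating-point arithmetic. arXiv:2611.30415, 2026.

[9] T. Kouya. A branch-free general renormalization scheme for pair arithmetic and its performance evaluation. arXiv:2609.35844, 2026.

[10] P. Kornerup, V. Lefèvre, N. Louvet, and J.-M. Muller. On the computation of correctly rounded sums. *IEEE Trans. Comput.*, 61(3):289–298, 2012. Conference version in *ARITH*, 2009.

[11] Y. Park, G. Hwang, W. Lee, and S. Park. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704, 2026.

[12] G. Hwang, Y. Park, W. Lee, and S. Park. Floating-point neural networks can represent almost all floating-point functions. In *ICML*, 2025.

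[13] G. Hwang, W. Lee, Y. Park, S. Park, and F. Saad. Floating-point neural networks are provably robust universal approximators. arXiv:2506.16065, 2025.

[14] T. J. Dekker. A floating-point technique for extending the available precision. *Numer. Math.*, 18(3):224–242, 1971.

[15] A. F. Pixley. The ternary discriminator function in universal algebra. *Math. Ann.*, 191:167–180, 1971.
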